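\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\title{The Cost of Distributional Privacy in Distributed Learning:\\
Two Players Need $\Theta(n^5)$ Examples to Properly Learn a Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data is needed for distributed PAC learning under the distributional privacy guarantee of Balcan, Blum, Fine and Mansour. Their private protocols use statistical queries and so leave out parity functions. We show that two players need $\Theta(n^5)$ examples each to properly learn a parity on $n$ bits, no matter how much they communicate. In contrast, $O(n^3)$ examples suffice if the data is pooled or if the hypotheses need not be parities. More generally, one player can privately learn any class of $2^d$ functions on $\{0,1\}^n$ from $O(d^3)$ examples, but for almost every such class, over a wide range of $d$ and $n$, two players need $\Theta(d^3n^2)$ to learn it properly. Publishing private synthetic datasets is therefore optimal, and splitting the data in two can raise its cost exponentially. We also show that linear separators over $\{0,1\}^n$ need $\Theta(n^5)$ examples, whether or not learning is proper.
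\end{abstract}

\section{Introduction}

Suppose two laboratories hold samples labeled by the same unknown parity function, and they want a parity that fits both of their populations. Each is willing to disclose facts about its population, but almost nothing about which sample it happened to draw. How large must the samples be?

Balcan, Blum, Fine and Mansour \cite{BBFM} formalized this requirement as \emph{distributional privacy}. They showed how to obtain it with no extra communication when players access their data through statistical queries. Parity is the one specific class in their paper to which this approach does not apply. Our laboratories still have three natural options:
\begin{enumerate}
\item They can give their data to a trusted party, who privately selects a parity. This takes $O(n^3)$ examples.
\item They can accept hypotheses that are not parities, and run a private version of the reliable-useful protocol of \cite{BBFM}. This also takes $O(n^3)$ examples.
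\item Each can publish a private synthetic dataset, and both can then fit a parity to the union. This takes $O(n^5)$ examples.
\end{enumerate}
Only the third option solves the original problem. It looks wasteful, since it publishes $n^2$ bits to find an $n$-bit answer and makes no use of interaction. We show that it is optimal.

\subsection{Our Contributions}

Let $\alpha$ be the privacy parameter and $\epsilon$ the error. Our main result (Theorem~\ref{thm:main}) is a lower bound for two-player proper learning of any class that satisfies a pseudorandomness condition. It allows unlimited computation, communication and interaction, and it lets each player keep its final hypothesis secret.

For parity functions the bound is $\Omega(n^5/(\alpha^2\epsilon))$, and we match it up to a factor of $\log(1/\epsilon)$ (Theorem~\ref{thm:parity}). For almost every class of $2^d$ functions on $\{0,1\}^n$, with $12\log d\le n\le 2^{d/20}$, the bound is $\Omega(d^3n^2/(\alpha^2\epsilon))$, which is tight for fixed $\epsilon$ (Theorem~\ref{thm:random}). A single player needs only $O(d^3/(\alpha^2\epsilon))$ examples, whatever the value of $n$.

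The proof has two parts. First, we show that a private player with $N$ examples, whose distribution is built from $m$ independent random pieces, can reveal only about $\alpha\sqrt{N/m}$ bits about those pieces (Theorem~\ref{thm:ref}). Second, we show that on $m=\Theta(d)$ random examples, proper learning forces some player to reveal $\Omega(dn)$ bits, however long the conversation is (Lemma~\ref{lem:leak}). Together these give $N=\Omega(d\cdot(dn)^2/\alpha^2)$. The first part also gives a tight $n^5$ bound for linear separators (Theorem~\ref{thm:linear}). Appendix~\ref{app:table} summarizes the results.

Our lower bounds concern the purely multiplicative definition in \cite{BBFM}; we make no claim about relaxations with an additive slack. Our upper bounds are not computationally efficient.

\subsection{Related Work}

Distributional privacy originates with Blum, Ligett and Roth \cite{BLR}. The version in \cite{BBFM} is, up to constants in the parameters, the pure form of the \emph{perfect generalization} of Cummings et al.\ \cite{CLNRW}; see also \cite{BF}. Cummings et al.\ learn any finite class with the exponential mechanism \cite{MT}, using a sample cubic in $\log|\HH|$. Our baseline protocols are routine variants of their learner and of the synthetic-data mechanism of \cite{BLR}.

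When an additive slack is allowed, perfect generalization is equivalent to replicability and costs at most roughly the square of differential privacy \cite{BGH,GKK}. Bun et al.\ \cite{BGH} prove a nearly quadratic lower bound in the VC-dimension for replicable agnostic learning. Larsen et al.\ \cite{LMPS} prove a bound of roughly $(\log|\HH|)^{3/2}$ in the realizable case. These results concern a single dataset, and no single-dataset argument can give more than $n^3$ for parities.

For differential privacy, McGregor et al.\ \cite{MMPRTV} derive two-party lower bounds by showing that private protocols have small information cost. Feldman and Xiao \cite{FX} relate private learning to one-way communication and to mistake bounds. We follow the same general plan. The new ingredient is the factor $\sqrt m$ gained in Theorem~\ref{thm:ref}, without which the parity bound would be $n^4$. Its proof moves repeatedly in one random direction, an idea familiar from the Maurey--Pisier argument \cite{Pisier}, lifted Markov chains \cite{DHN} and metric cotype \cite{MN}.

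Quadratic communication lower bounds for linear algebra are well known \cite{SW,DKS}, and \cite{BBFM} use such a bound for proper learning of parities. We need a version for approximate solutions, random inputs and conversations of unbounded length, so we prove one directly. Our pseudorandomness condition, and the device of stopping when the target becomes too likely, are adapted from the memory lower bounds of Raz \cite{Raz} and Garg, Raz and Tal \cite{GRT}.

\section{Model and Objectives}

Let $X=\{0,1\}^n$, let $Z=X\times\{0,1\}$, and let $\HH$ be a class of Boolean functions on $X$. A distribution on $Z$ is \emph{realizable} if some $f\in\HH$ is consistent with its support. Player $i\in\{1,2\}$ draws a sample $S_i$ of $N$ independent examples from a distribution $D_i$ on $Z$. The players exchange messages, and each then computes a hypothesis from everything it has seen.

The protocol \emph{learns} $\HH$ if, whenever $D_1$ and $D_2$ are labeled by the same $f\in\HH$, with probability at least $0.9$ both hypotheses have error at most $\epsilon$ on $(D_1+D_2)/2$. It is \emph{proper} if the hypotheses belong to $\HH$. Throughout, $0<\alpha\le1$ and $0<\epsilon\le10^{-6}$, and $\log$ denotes the binary logarithm. We have not optimized constants.

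\subsection*{Communication}

Players use private coins and send one bit at a time. The transcript so far determines who speaks next and whether to stop, and the protocol halts with probability one on all inputs. Write $p_i(\sigma\mid S)$ for the probability that player $i$, holding $S$, sends its bits of the transcript $\sigma$ when it receives the remaining bits. Then $\sigma$ occurs with probability $p_1(\sigma\mid S_1)\,p_2(\sigma\mid S_2)$.

Player 1 can simulate shared coins or a center that has no data. This multiplies $p_1$ by a factor independent of $S_1$, so our lower bounds cover those models too.

\subsection*{Privacy}

We apply the definition of \cite[Section 10.3]{BBFM} to a player's whole interaction.

\begin{defn}
Samples $S,S'$ are \emph{$K$-close} for player $i$ if, for every transcript $\sigma$,
\[
e^{-K}p_i(\sigma\mid S')\le p_i(\sigma\mid S)\le e^{K}p_i(\sigma\mid S').
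\]
The player has \emph{$(\alpha,\delta)$ distributional privacy} on $D$ if independent samples $S,S'\sim D^N$ are $\alpha$-close with probability at least $1-\delta$.
\end{defn}

We fix $\delta=0.1$ and call a protocol \emph{private} if both players have this guarantee on every realizable distribution. Our lower bounds therefore hold for all smaller $\delta$ as well. The protocols we construct have the guarantee on every distribution, realizable or not.

\section{Baseline approaches}
\label{sec:baseline}

We use the following theorem of Li, Long and Srinivasan \cite{LLS}. Take a family of sets of VC-dimension at most $d$, and $0<a,\nu\le1/2$. With probability at least $0.99$, a sample of size $O(d\log(1/\nu)/(a^2\nu))$ satisfies
\begin{equation}\label{eq:lls}
|\hat p-p|\le a(\hat p+p+\nu)
\end{equation}
for every set in the family, where $p$ and $\hat p$ are its true and empirical probabilities. In particular, $O(d/t^2)$ examples give additive error $t$.

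All our protocols use the exponential mechanism, as in \cite{CLNRW}. We identify a sample with its empirical distribution.

\begin{lemma}\label{lem:exp}
Let $G$ be a finite set with positive weights $w(g)$ summing to $W$. Suppose a player sends $g\in G$ with probability proportional to $w(g)e^{-\lambda\ell(g,S)}$, for some loss $\ell$. If
\[
\Pr_{S\sim D^N}\Big[\max_g|\ell(g,S)-\ell(g,D)|\le \frac{\alpha}{4\lambda}\Big]\ge0.99,
\]
then the player is private on $D$. Moreover, for any $g^*\in G$, the chosen $g$ has $\ell(g,S)\ge\ell(g^*,S)+t$ with probability at most $e^{-\lambda t}W/w(g^*)$.
\end{lemma}
\begin{proof}
With probability at least $0.98$, two samples give losses within $\alpha/(2\lambda)$ of each other for all $g$. Each unnormalized probability, and hence their sum, then changes by a factor of at most $e^{\alpha/2}$. For the second claim, compare the total unnormalized probability of the bad choices with that of $g^*$.
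\end{proof}

The first baseline is for data held in one place.

\begin{theorem}\label{thm:one}
Let $|\HH|=2^d\ge2$. A player with $O(d^3/(\alpha^2\epsilon))$ examples from a realizable distribution can privately publish an $h\in\HH$ that has error at most $\epsilon$ with probability at least $0.98$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:exp} with $G=\HH$, unit weights, $\ell(h,D)=\min(\err_D(h),\epsilon)$ and $\lambda=2\ln(100|\HH|)/\epsilon$. By Chernoff bounds, each clipped loss deviates by more than $t$ with probability at most $2e^{-Nt^2/(3\epsilon)}$. Taking $t=\alpha/(4\lambda)$ and a union bound over $\HH$ gives the stated sample size. With probability at least $0.98$, the chosen $h$ has empirical loss at most $\epsilon/2$ and true loss below $\epsilon$, and hence error below $\epsilon$.
\end{proof}

In the second baseline, each player publishes synthetic data.

\begin{theorem}\label{thm:synth}
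Two players can privately and properly learn any class over $\{0,1\}^n$ of VC-dimension at most $d$ in one round, with $N=O(d^3n^2/(\alpha^2\epsilon^6))$.
\end{theorem}
\begin{proof}
Let $G$ consist of all lists of $O(d/\epsilon^2)$ labeled examples, with unit weights, and let
\[
\ell(g,D)=\max_{h\in\HH}|\err_g(h)-\err_D(h)|.
\]
By \eqref{eq:lls}, for each $S$ some list has loss at most $\epsilon/8$. Take $\lambda=8\ln(100|G|)/\epsilon=O(dn/\epsilon^3)$. Since $|\ell(g,S)-\ell(g,D)|\le\max_h|\err_S(h)-\err_D(h)|$, Lemma~\ref{lem:exp} applies with $N=O(d\lambda^2/\alpha^2)$. With probability at least $0.96$, both published lists satisfy $\ell(g_i,D_i)\le\epsilon/2$. The member of $\HH$ with the fewest errors on their union then has error at most $\epsilon$.
\end{proof}

\section{From distributional privacy to privacy for the entities}

The strongest notion in \cite{BBFM} is differential privacy with respect to the entities, under which \emph{all} inputs of a player are $K$-close. We now show that distributional privacy implies this on most inputs, with a small value of $K$.

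The idea is as follows. Suppose a distribution has $m$ pieces of weight about $1/m$. Drawing a fresh sample changes all $m$ empirical weights at once, each by a relative amount of about $\sqrt{m/N}$. A private player must hide such a change. If we keep moving in the same random direction, then about $\sqrt{N/m}$ changes suffice to remove the old pieces and bring in new ones.

Let $\T=\mathbb{R}/2\pi\mathbb{Z}$. Throughout this section $\theta$ is uniform on $\T^m$. The \emph{direction} $\xi$ is independent of $\theta$, and its coordinates are independently $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For every real $s$, the pair $(\theta+s\xi,\xi)$ has the same law as $(\theta,\xi)$.

We first show that one observation can serve for both ends of a step.

\begin{lemma}\label{lem:couple}
Fix $s$. For $j\le m$ and $u\in\T$, let $P_{j,u}$ be a distribution on a fixed finite set, measurable in $u$, with $\TV(P_{j,u},P_{j,u+s})\le1/2$. Put $\theta'=\theta+s\xi$. There is a random variable $Y$ whose law given $\theta$ is $\prod_jP_{j,\theta_j}$ and whose law given $\theta'$ is $\prod_jP_{j,\theta'_j}$.
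\end{lemma}
\begin{proof}
Let $Q_{j,u}$ be the pointwise minimum of $P_{j,u}$ and $P_{j,u+s}$, normalized to have mass one. Both $Q_{j,u}$ and $Q_{j,u-s}$ are at most $2P_{j,u}$. Hence
\[
M_{j,u}=2P_{j,u}-\tfrac12Q_{j,u}-\tfrac12Q_{j,u-s}
\]
is a probability distribution. Given $(\theta,\xi)$, draw the $Y_j$ independently, from $Q_{j,\theta_j-s}$, $M_{j,\theta_j}$ or $Q_{j,\theta_j}$ according as $\xi_j$ is $-1$, $0$ or $1$. Averaging over $\xi$ gives the first claim. In terms of $\theta'$, the same three distributions are $Q_{j,\theta'_j}$, $M_{j,\theta'_j}$ and $Q_{j,\theta'_j-s}$. Since $\xi$ is also independent of $\theta'$, averaging gives the second claim.
\end{proof}

Fix a filler example $z_0\in Z$, with point mass $\mathbf{1}_{z_0}$, and a number $0<\eta\le1$. For weights $\omega\in[0,1]^m$ and a tuple $\mu=(\mu_1,\dots,\mu_m)$ of distributions on $Z$, define
\[
D(\omega,\mu)=\frac1m\sum_{j=1}^m\Big(\eta\omega_j\,\mu_j+(1-\eta\omega_j)\,\mathbf{1}_{z_0}\Big).
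\]
Call $\omega$ \emph{regular} if at most $m/50$ of its entries are below $10^{-4}$. Call $\mu$ \emph{consistent} if some $f\in\HH$ agrees with $z_0$ and with the support of every $\mu_j$.

\begin{theorem}\label{thm:ref}
Consider a player in a private protocol. Let $\mu_1,\dots,\mu_m$ be independent random distributions on $Z$, each taking finitely many values. Suppose $\mu$ is consistent with probability at least $1-1/(2000m)$. Then there are a regular $\omega$ and a fixed sample $S^\circ$ with the following property. If we draw $\mu$ and then $S\sim D(\omega,\mu)^N$, then with probability at least $0.89$ the sample $S$ is $K$-close to $S^\circ$, where
\[
K=O\Big(\alpha\sqrt{\eta N/m}+\alpha\sqrt{\log 2m}\Big).
\]
\end{theorem}
\begin{proof}
Form a graph on $Z^N$ by joining samples that are $\alpha$-close. Samples at distance $r$ in this graph are $r\alpha$-close. By averaging, each realizable $D$ has an \emph{anchor}: a sample that is $\alpha$-close to $S\sim D^N$ with probability at least $0.9$. Choose the first such sample in a fixed order, and assign one fixed sample to all other distributions. Write $\dist(D,D')$ for the graph distance between the anchors.

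\medskip\noindent\emph{1. A torus of distributions.}
For now, fix two tuples $\mu^+$ and $\mu^-$. For $\chi\in\{+,-\}^m$, let $\mu^\chi$ be the tuple with entries $\mu_j^{\chi_j}$. Define
\[
\nu_{j,u}=\eta\sin^2(u)\,\mu_j^{\operatorname{sign}(\sin u)}+(1-\eta\sin^2u)\,\mathbf{1}_{z_0},
\qquad D_\theta=\frac1m\sum_j\nu_{j,\theta_j}.
\]
Thus $D_\theta=D(\omega,\mu^\chi)$, where $\omega_j=\sin^2\theta_j$ and $\chi_j=\operatorname{sign}(\sin\theta_j)$.

The distribution $\nu_{j,u}$ is a mixture of $\mu_j^+,\mu_j^-,\mathbf{1}_{z_0},\mathbf{1}_{z_0}$. The square roots of the mixing weights form the unit vector
\[
v(u)=\big(\sqrt\eta\,(\sin u)_+,\ \sqrt\eta\,(-\sin u)_+,\ \sqrt\eta\,|\cos u|,\ \sqrt{1-\eta}\big),
\]
which is $\sqrt\eta$-Lipschitz in $u$. The standard bound on total variation by Hellinger affinity gives, for $r$ independent draws,
\begin{equation}\label{eq:tv}
\TV(\nu_{j,u}^r,\nu_{j,u'}^r)\le\sqrt{1-\langle v(u),v(u')\rangle^{2r}}
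\le\sqrt r\,\|v(u)-v(u')\|\le\sqrt{\eta r}\,|u-u'|.
\end{equation}

\medskip\noindent\emph{2. Short steps have bounded expected length.}
Set $R=\lceil6N/m+\log(10m)\rceil$, $J=\lceil2\pi\sqrt{\eta R}\rceil$ and $s=\pi/J$.

A \emph{trial} consists of a table with $m$ rows of $R$ examples, together with $N$ independent uniform row indices. It produces a sample by reading, for each index in turn, the next unused entry of that row. Since $R\ge6N/m$, a Chernoff bound shows that some row runs out with probability at most $m2^{-R}\le0.1$. Call the trial \emph{good for $\theta$} if no row runs out and its sample is $\alpha$-close to the anchor of $D_\theta$.

Suppose $D_\theta$ is realizable and the rows are drawn independently from $\nu_{j,\theta_j}^R$. With infinite rows the sample would have law exactly $D_\theta^N$, so the trial is good with probability at least $0.8$. For an integer $t\ge1$, Hoeffding's inequality shows that more than half of $t^2$ independent trials are good, except with probability $e^{-0.18t^2}$.

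By \eqref{eq:tv}, Lemma~\ref{lem:couple} applies to $P_{j,u}=\nu_{j,u}^{t^2R}$ with step $s/t$. Use its output $Y$ to fill $t^2$ tables, and draw all row indices independently of everything else. Let $\theta'=\theta+(s/t)\xi$. If more than half of the trials are good for $\theta$ and more than half are good for $\theta'$, then one trial is good for both. Therefore
\[
\Pr\big[D_\theta,D_{\theta'}\text{ are realizable and }\dist(D_\theta,D_{\theta'})>2\big]\le2e^{-0.18t^2}.
\]
Let $\mathcal{E}_a$ be the event that $D_{\theta+u\xi}$ is realizable for every $u\in[0,a]$. A union bound over $t$ consecutive steps, all with the same law, gives
\[
\Pr\big[\mathcal{E}_s\text{ and }\dist(D_\theta,D_{\theta+s\xi})>2t\big]\le2te^{-0.18t^2}
\qquad\text{for every }t\ge1.
\]
Summing this tail bound shows that $\E[\dist(D_\theta,D_{\theta+s\xi});\mathcal{E}_s]\le C$ for an absolute constant $C$. Here $\E[\,\cdot\,;\mathcal{E}]$ denotes the integral over the event $\mathcal{E}$. Adding $J$ consecutive steps gives
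\begin{equation}\label{eq:half}
\E\big[\dist(D_\theta,D_{\theta+\pi\xi});\mathcal{E}_\pi\big]\le CJ.
\end{equation}

\medskip\noindent\emph{3. Replacing all the pieces.}
Now let $\mu^+,\mu^-$ be independent copies of $\mu$, independent of $(\theta,\xi)$. For every fixed $\chi$, the tuples $\mu^\chi$ and $\mu^{-\chi}$ are again independent copies of $\mu$. Along the path from $\theta$ to $\theta+\pi\xi$, each sine almost surely changes sign at most once, so at most $m+1$ sign vectors occur. Hence $\mathcal{E}_\pi$ fails with probability at most $(m+1)/(2000m)\le0.001$.

Adding $\pi\xi$ preserves $\omega$ and flips each sign independently with probability $1/2$. So if $\chi'$ is the sign vector of $\theta+\pi\xi$, then $\omega,\chi,\chi'$ are independent and both sign vectors are uniform. By \eqref{eq:half} and Markov's inequality,
\[
\Pr\big[\dist(D(\omega,\mu^\chi),D(\omega,\mu^{\chi'}))>1000CJ\big]\le0.002.
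\]
The same holds with $-\chi$ in place of $\chi$. The triangle inequality then gives, for independent copies $\mu,\mu'$ that are also independent of $\omega$,
\[
\Pr\big[\dist(D(\omega,\mu),D(\omega,\mu'))>2000CJ\big]\le0.004.
\]
Each $\omega_j$ is below $10^{-4}$ with probability less than $0.01$, so $\omega$ is regular with probability at least $1/2$. We can therefore fix a regular $\omega$ and a value of $\mu'$ for which the last probability, now over $\mu$ alone, is at most $0.008$.

Let $S^\circ$ be the anchor of $D(\omega,\mu')$. The sample $S$ fails to be $\alpha$-close to the anchor of $D(\omega,\mu)$ with probability at most $0.1+0.0005$. The theorem follows with $K=\alpha(2000CJ+1)$.
\end{proof}

\section{Balanced classes and lower bounds for proper learning}

We next identify classes for which the players must reveal a great deal. The property we need is that a random example almost always splits a large set of hypotheses evenly. For nonempty $T\subseteq\HH$, let $\beta_T(x)=|T|^{-1}\sum_{h\in T}(-1)^{h(x)}$.

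\begin{defn}
A class $\HH$ of $2^d$ functions is \emph{$\kappa$-balanced} if every $T\subseteq\HH$ with $|T|\ge2^{d/10}$ satisfies $\Pr_x[\,|\beta_T(x)|>d^{-2}\,]\le2^{-\kappa}$, where $x$ is uniform on $X$.
\end{defn}

\begin{theorem}\label{thm:main}
Let $\HH$ be a $\kappa$-balanced class of $2^d$ functions, where $d$ is sufficiently large and $\kappa\ge3\log d$. Every private two-player protocol that properly learns $\HH$ has
\[
N=\Omega\Big(\frac{d^3\kappa^2}{\alpha^2\epsilon}\Big).
\]
\end{theorem}

Fix such a class, and put $m=\lfloor3d/4\rfloor$ and $\tau=2^{d/20}$. For a list $A\in Z^m$, let $T_A$ be the set of members of $T$ consistent with $A$. We begin by bounding its size.

\begin{lemma}\label{lem:version}
Fix $T\subseteq\HH$ and let $A$ be uniform on $Z^m$.
\begin{enumerate}
\item[(a)] Except with probability $2^{m-\kappa d/25}$, we have $|T_A|\le2^{d/10}+(\tau/2)2^{-m}|T|$.
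\item[(b)] If $|T|\ge2^{d-1}$, then except with probability $m2^{-\kappa}$, we have $|T_A|\ge(1-1/d)2^{-m}|T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reveal the examples in order, and let $T_j$ be the members of $T$ consistent with the first $j$. Call step $j$ \emph{exceptional} if $|T_{j-1}|\ge2^{d/10}$ and $|\beta_{T_{j-1}}(x_j)|>d^{-2}$. Given the past, this has probability at most $2^{-\kappa}$. Any other step with $|T_{j-1}|\ge2^{d/10}$ multiplies the size by a factor between $(1-d^{-2})/2$ and $(1+d^{-2})/2$.

For (a), a union bound over sets of steps shows that at least $d/25$ steps are exceptional with probability at most $2^{m-\kappa d/25}$. Otherwise either $|T_A|<2^{d/10}$, or
\[
|T_A|\le2^{d/25-m}(1+d^{-2})^m|T|\le(\tau/2)2^{-m}|T|.
\]
For (b), with probability at least $1-m2^{-\kappa}$ no step is exceptional. Induction then gives $|T_j|\ge(1-d^{-2})^j2^{-j}|T|\ge2^{d/10}$ for all $j\le m$, and $(1-d^{-2})^m\ge1-1/d$.
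\end{proof}

Consider the following \emph{list problem}. A target $f$ is uniform on $\HH$. Players 1 and 2 receive lists $A$ and $B$, each of $m$ independent uniform points labeled by $f$. They succeed if player 1 outputs an $h\in\HH$ that errs on at most $4\%$ of the $2m$ examples.

\begin{lemma}\label{lem:leak}
Suppose a protocol for the list problem satisfies $p_i(\sigma\mid A)\le2^{\kappa d/50}p_i(\sigma\mid A')$ for both players, all transcripts $\sigma$ and all $A,A'\in Z^m$. Then it succeeds with probability $2^{-\Omega(d)}$.
\end{lemma}
\begin{proof}
Let $\Pr_0$ and $\E_0$ refer to running the protocol on independent uniform lists $A,B\in Z^m$, whose labels are random. Let $\Pr_f$ refer to running it with target $f$. Put $L_f(A)=2^m$ if $f$ is consistent with $A$, and $L_f(A)=0$ otherwise. Then $\Pr_f$ has density $L_f(A)L_f(B)$ with respect to $\Pr_0$.

Let $\sigma_t$ be the first $t$ bits of the transcript and $\sigma_\infty$ the whole transcript. Define the bounded martingales
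\[
a_t(f)=\E_0[L_f(A)\mid\sigma_t],\qquad b_t(f)=\E_0[L_f(B)\mid\sigma_t].
\]
Under $\Pr_0$, the input and coins of one player are independent of those of the other, given $\sigma_t$. So the likelihood ratio of $\sigma_t$ is $a_t(f)b_t(f)$. Both martingales start at $1$, and each bit changes only the martingale of its sender.

\medskip\noindent\emph{1. A transcript can favor few targets.}
Fix a complete transcript $\sigma$ of positive probability, and let $T=\{f:a_\infty(f)>\tau/2\}$. By assumption, the conditional law of $A$ given $\sigma$ is at most $2^{\kappa d/50}$ times the uniform law. Lemma~\ref{lem:version}(a) gives
\[
\sum_{f\in T}a_\infty(f)=2^m\,\E_0[\,|T_A|\mid\sigma]
\le2^{m+d/10}+\frac\tau2|T|+2^{m+d}\,2^{\kappa d/50}\,2^{m-\kappa d/25}.
\]
The last term is at most $1$ because $\kappa$ is large. Hence
\begin{equation}\label{eq:excess}
2^{-d}\sum_{f\in\HH}\big(a_\infty(f)-\tau/2\big)_+\le2\cdot2^{-0.15d}.
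\end{equation}
The same bound holds for $b_\infty$.

\medskip\noindent\emph{2. The true target is rarely favored.}
Fix $f$ and drop it from the notation. Let $t^*$ be the first time at which $a_t$ or $b_t$ exceeds $\tau$. Let $\mathcal{F}$ be the event that $t^*$ is finite and $a_{t^*}>\tau$. On $\mathcal{F}$ we have $b_{t^*}\le\tau$ and $a_{t^*}\le2(a_{t^*}-\tau/2)$. Therefore
\[
\Pr\nolimits_f[\mathcal{F}]=\E_0[a_{t^*}b_{t^*};\mathcal{F}]
\le2\tau\,\E_0\big[(a_{t^*}-\tau/2)_+;\mathcal{F}\big]
\le2\tau\,\E_0\big[(a_\infty-\tau/2)_+\big].
\]
The last step uses optional stopping and Jensen's inequality, so the length of the protocol does not enter. Now average over $f$, apply \eqref{eq:excess}, and argue symmetrically for player 2. In the list problem, $b_\infty(f)>\tau$ therefore has probability at most $8\tau2^{-0.15d}=8\cdot2^{-d/10}$.

\medskip\noindent\emph{3. Player 1 cannot find the target.}
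Call two functions \emph{correlated} if they agree on at least $51\%$ of $X$. Any $h$ is correlated with fewer than $2^{d/10}$ members of $\HH$. Otherwise the set $T$ of those members would have $\E_x|\beta_T(x)|\ge0.02$, whereas balance gives $\E_x|\beta_T(x)|\le d^{-2}+2^{-\kappa}$.

Let $h$ be player 1's output. Under $\Pr_0$, the list $B$ is independent of $(A,h)$ given the transcript. So for the event $\mathcal{C}_f$ that $h$ is correlated with $f$ and $b_\infty(f)\le\tau$,
\[
\Pr\nolimits_f[\mathcal{C}_f]=\E_0[L_f(A)\,b_\infty(f);\mathcal{C}_f]
\le2^m\tau\Pr\nolimits_0[h\text{ is correlated with }f].
\]
The average of this over $f$ is at most $2^m\tau2^{d/10-d}\le2^{-d/10}$. Together with Step 2, this shows that the output is correlated with the target with probability at most $9\cdot2^{-d/10}$.

Finally, a fixed hypothesis that is not correlated with $f$ errs on each of the $2m$ examples independently, with probability above $0.49$. The relative entropy of $\mathrm{Bernoulli}(0.04)$ from $\mathrm{Bernoulli}(0.49)$ exceeds $0.73$ bits. By Chernoff and union bounds, some such member of $\HH$ errs on at most $4\%$ of the examples with probability at most $2^{d-1.46m}=2^{-\Omega(d)}$.
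\end{proof}

We can now combine the two parts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=10^6\epsilon$, and choose an example $z_0$ consistent with at least half of $\HH$. View a list $A$ as a tuple of $m$ point masses. Apply Lemma~\ref{lem:version}(b) to the hypotheses that agree with $z_0$. It shows that a uniform list is consistent except with probability $m2^{-\kappa}\le1/(2000m)$. So Theorem~\ref{thm:ref} gives regular weights $\omega^i$ and a sample $S_i^\circ$ for each player $i$.

We build a protocol for the list problem. On input $A$, player $i$ draws $S\sim D(\omega^i,A)^N$. If $S$ is not $K$-close to $S_i^\circ$, the player replaces it by $S_i^\circ$. The players then run the learning protocol. Every sample that is used is $K$-close to $S_i^\circ$, so the new protocol satisfies
\begin{equation}\label{eq:entity}
p_i(\sigma\mid A)\le e^{2K}p_i(\sigma\mid A')\qquad\text{for all }\sigma,A,A'.
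\end{equation}

We claim that it succeeds with probability at least $0.2$. In the list problem, each list has density $2^{m-d}|\HH_A|$ with respect to the uniform law. By Lemma~\ref{lem:version}(b), its total variation distance from uniform is at most $1/d+m2^{-\kappa}\le2/d$. So each player replaces its sample with probability at most $0.11+2/d$.

The target agrees with $z_0$ with probability at least $1/2$, and in that case it labels both players' distributions. Without replacements, player 1 would thus obtain a hypothesis $h$ of error at most $\epsilon$ with probability at least $0.45$. With replacements, this probability is at least $0.45-0.22-4/d\ge0.2$.

Such an $h$ has error at most $2\epsilon$ on each player's distribution. An entry with $\omega^i_j\ge10^{-4}$ carries mass at least $100\epsilon/m$, so $h$ errs on at most $0.02m$ of these entries in each list. By regularity, each list has at most $0.02m$ other entries. This proves the claim.

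Comparing \eqref{eq:entity} with Lemma~\ref{lem:leak} gives $K=\Omega(\kappa d)$. The term $\alpha\sqrt{\log 2m}$ in Theorem~\ref{thm:ref} is of lower order, so $\alpha\sqrt{\eta N/m}=\Omega(\kappa d)$. Solving for $N$ gives the theorem.
\end{proof}

\noindent\emph{Remark (differential privacy).}
If the players instead have $\alpha$-differential privacy for individual examples, take $S_i^\circ$ to be $N$ copies of $z_0$. With probability at least $0.9$, the sample differs from it in at most $10\eta N$ places. The same proof with $K=10\alpha\eta N$ gives $N=\Omega(d\kappa/(\alpha\epsilon))$.

\medskip
Almost all classes are balanced with $\kappa=\Omega(n)$. It follows that the synthetic-data baseline has the best possible dependence on $d$, $n$ and $\alpha$.

\begin{theorem}\label{thm:random}
Let $12\log d\le n\le2^{d/20}$, and let $\HH$ consist of $2^d$ independent uniformly random functions on $\{0,1\}^n$. With probability $1-o(1)$ as $d\to\infty$, every private two-player protocol that properly learns $\HH$ has $N=\Omega(d^3n^2/(\alpha^2\epsilon))$.
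\end{theorem}
\begin{proof}
The functions are distinct with probability $1-o(1)$. Fix a set $T$ of $t\ge2^{d/10}$ of their indices. The events $|\beta_T(x)|>d^{-2}$ are independent for different $x$, and each has probability at most $2e^{-t/(2d^4)}\le2^{-t/(2d^4)}$. For large $d$ we have $n\le t/(4d^4)$. So at least $8d^5$ of these events occur with probability at most
\[
\big(2^n2^{-t/(2d^4)}\big)^{8d^5}\le2^{-2dt}.
\]
There are at most $2^{dt}$ sets of size $t$, so a union bound covers all $T$. Since $8d^5/2^n\le2^{-n/2}$, the class is $(n/2)$-balanced with probability $1-o(1)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

These classes have VC-dimension at most $d$, so Theorem~\ref{thm:synth} matches the bound for fixed $\epsilon$. At the top of the range of $n$, one player needs $O(d^3)$ examples while two players need $2^{\Omega(d)}$.

\section{Parity Functions}

The gap in communication between proper and non-proper learning of parities, found in \cite{BBFM}, becomes a gap in sample size under privacy.

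\begin{theorem}\label{thm:parity}
For two players privately learning parities over $\{0,1\}^n$:
\begin{enumerate}
\item[(a)] Proper learning requires $N=\Omega(n^5/(\alpha^2\epsilon))$.
\item[(b)] Proper learning is possible in one round with $N=O(n^5\log(1/\epsilon)/(\alpha^2\epsilon))$.
\item[(c)] Non-proper learning is possible in one round with $2n$ bits and $N=O(n^3/(\alpha^2\epsilon))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $d=n$. Distinct parities are orthogonal, so $\E_x\beta_T(x)^2=1/|T|$. For $|T|\ge2^{n/10}$ and large $n$, Chebyshev's inequality gives
\[
\Pr_x[\,|\beta_T(x)|>n^{-2}\,]\le n^42^{-n/10}\le2^{-n/20}.
\]
Apply Theorem~\ref{thm:main} with $\kappa=n/20$.

(b) Identify $Z$ with $\mathbb{F}_2^{n+1}$. The correctly labeled examples form a subspace $F$ of dimension $n$. Each player uses Lemma~\ref{lem:exp} to publish a subspace $V$, with
\[
\ell(V,D)=\min(D(Z\setminus V),\epsilon),\qquad w(V)=q^{\dim V},\qquad q=2^{-n}/100.
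\]
There are at most $2^{(n+1)r}$ subspaces of dimension $r$, so $W\le2$. Take $\lambda=(2/\epsilon)\ln(200q^{-n})=O(n^2/\epsilon)$. Since $F$ has loss zero, the published subspace has empirical loss at most $\epsilon/2$ with probability at least $0.99$.

A set shattered by subspaces is linearly independent, so subspaces have VC-dimension at most $n+1$. With $\nu=\epsilon$, inequality \eqref{eq:lls} implies that all clipped losses are estimated within $6a\epsilon$. Taking $a=\alpha/(24\lambda\epsilon)=\Theta(\alpha/n^2)$ gives privacy at the stated sample size. It also shows that a subspace of empirical loss at most $\epsilon/2$ misses less than $\epsilon$ of the player's distribution.

If $V\not\subseteq F$, then $V\cap F$ has the same empirical loss as $V$ and dimension one less. Each subspace of $F$ arises in this way from at most $2^n$ subspaces $V$. Hence $\Pr[V\not\subseteq F]\le2^nq=0.01$. With probability at least $0.94$, both published subspaces therefore lie in $F$ and miss less than $\epsilon$ of their distributions. Some parity is then consistent with both, and any such parity has error at most $\epsilon$.

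(c) We run the protocol of \cite[Section 5]{BBFM}, with each player choosing the parity it sends by Theorem~\ref{thm:one}. On a point in the span of its own sample, a player predicts the implied label, which is correct. On other points it uses the parity it received. The expected mass outside the span of $N$ examples is at most $n/(N+1)$, so this mass exceeds $\epsilon$ with probability at most $0.01$. With probability at least $0.94$, both hypotheses thus have error at most $\epsilon$ on both distributions.
\end{proof}

\section{Linear Separators}

For linear separators the synthetic-data baseline is optimal even among non-proper protocols. Here the $n^2$ bits are needed simply to describe a good hypothesis. We combine Theorem~\ref{thm:ref} with a packing argument \cite{HT}, using binary search as in the mistake-bound lower bounds of \cite{FX}.

\begin{theorem}\label{thm:linear}
Every private two-player protocol that learns homogeneous linear separators over $\{0,1\}^n$, properly or not, has $N=\Omega(n^5/(\alpha^2\epsilon))$. For fixed $\epsilon$, this matches Theorem~\ref{thm:synth}.
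\end{theorem}
\begin{proof}
Let $m=b=\lfloor n/2\rfloor$. Write a point as $(y,u)$, where $y\in\{0,1\}^m$ and $u$ is a $b$-bit integer, and set any remaining coordinate to zero. Choose $t_1,\dots,t_m$ independently and uniformly from $\{0,\dots,2^b-1\}$. The target labels $(y,u)$ positive when $u-\sum_jt_jy_j\ge0$. Let $z_0$ be the origin, labeled positive, and let $\eta=10^6\epsilon$.

Binary search finds $t_j$ by asking for the labels of $b$ points $(e_j,u)$, where $e_j$ is the $j$th unit vector. Let $\mu_j$ be uniform on these $b$ labeled points. The $\mu_j$ are independent and $\mu$ is always consistent. Each answer in the searches is a fair coin given the earlier answers. So any fixed hypothesis makes $\mathrm{Binomial}(mb,1/2)$ errors on the $mb$ points, and it errs on at most $4\%$ of them with probability at most $2^{-0.73mb}$.

Take $\omega$ and $S^\circ$ from Theorem~\ref{thm:ref} for player 1. Give player 1 the distribution $D(\omega,\mu)$ and player 2 the point mass on $z_0$. As in the proof of Theorem~\ref{thm:main}, a hypothesis of error at most $\epsilon$ errs on at most $4\%$ of the $mb$ points. With probability at least $0.79$, player 2 outputs such a hypothesis and player 1's sample is $K$-close to $S^\circ$.

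If player 1 used $S^\circ$ instead, player 2's output would be independent of $\mu$. Closeness therefore gives $0.79\le e^K2^{-0.73mb}$. Thus $K=\Omega(mb)$ and $N=\Omega(m(mb)^2/(\alpha^2\epsilon))$.
\end{proof}

\noindent\emph{Example (non-proper parities).}
Take $m=n$ and $b=1$, let $\mu_j$ be the point $e_j$ with a random label, and let $z_0$ be the origin with label $0$. The same proof shows that the sample size in Theorem~\ref{thm:parity}(c) is optimal.

\begin{thebibliography}{99}\small
\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. \emph{COLT}, 2012. arXiv:1204.3514.
\bibitem{BF} R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.
\bibitem{BLR} A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. \emph{STOC}, 2008.
\bibitem{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
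\bibitem{CLNRW} R. Cummings, K. Ligett, K. Nissim, A. Roth, and Z. S. Wu. Adaptive learning with robust generalization guarantees. \emph{COLT}, 2016.
\bibitem{DKS} Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{DHN} P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Annals of Applied Probability}, 2000.
\bibitem{FX} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{COLT}, 2014.
\bibitem{GRT} S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. \emph{STOC}, 2018.
\bibitem{GKK} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. \emph{NeurIPS}, 2023.
\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
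\bibitem{LMPS} K. G. Larsen, M. E. Mathiasen, C. Pabbaraju, and C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
\bibitem{LLS} Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 2001.
\bibitem{MMPRTV} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. \emph{FOCS}, 2010.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{MN} M. Mendel and A. Naor. Metric cotype. \emph{Annals of Mathematics}, 2008.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.
\bibitem{Raz} R. Raz. A time-space lower bound for a large class of learning problems. \emph{FOCS}, 2017.
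\bibitem{SW} X. Sun and C. Wang. Randomized communication complexity for linear algebra problems over finite fields. \emph{STACS}, 2012.
\end{thebibliography}

\appendix
\section{Table of results}
\label{app:table}

The table gives the number of examples per player under distributional privacy, for fixed small $\epsilon$.

\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Class over $\{0,1\}^n$} & \textbf{Setting} & \textbf{Examples} & \textbf{Theorems}\\\hline
Any class of $2^d$ functions & one player, proper & $O(d^3/\alpha^2)$ & \ref{thm:one}\\
Any class of VC-dimension $d$ & two players, proper & $O(d^3n^2/\alpha^2)$ & \ref{thm:synth}\\
Almost every class of $2^d$ functions$^*$ & two players, proper & $\Theta(d^3n^2/\alpha^2)$ & \ref{thm:synth}, \ref{thm:random}\\\hline
Parities & two players, proper & $\Theta(n^5/\alpha^2)$ & \ref{thm:parity}\\
Parities & two players, non-proper & $\Theta(n^3/\alpha^2)$ & \ref{thm:parity}, proof of \ref{thm:linear}\\\hline
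Linear separators & two players, proper or not & $\Theta(n^5/\alpha^2)$ & \ref{thm:synth}, \ref{thm:linear}\\\hline
\end{tabular}
\end{center}

\noindent $*$: for $12\log d\le n\le2^{d/20}$.

\end{document}
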